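# Gradient-Based Inverse Reinforcement Learning on the Simplex: Minimax Reward Recovery up to Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based Inverse Reinforcement Learning (IRL) identifies $q$ reward weights in the simplex as the null vector of a $d\times q$ Jacobian $J$ of rank $q-1$. Ramponi et al. (2020) bound the error of Σ-GIRL by $4\sqrt{dq}\,\varepsilon$, with $\varepsilon=\sigma/(s\sqrt n)$. Here $n$ counts trajectories, $\sigma^2$ bounds the gradient variance, and $s$ is the least nonzero singular value of $J$. We show that, for recovery up to a positive scale factor, $\sqrt q$ can be traded for a logarithm on the whole simplex. With $\tau=\varepsilon+\sqrt d\,\varepsilon^2$, the minimax distance from the true weights to the estimated ray, at confidence $1-\delta\ge7/8$, has order

$$\min\Big\{1,\ \min\big\{\tau\sqrt q,\ \sqrt\tau\,\log^{1/4}(e+q\tau)\big\}+\tau\sqrt{\log(1/\delta)}\Big\}.$$

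We assume i.i.d. unbiased per-trajectory estimates of $J$, a known $\sigma$, and either $n\gtrsim q+\log(1/\delta)$ or $\|J\|\le\sigma$. We need no sparsity, higher moments, or bound on the condition number. The optimal estimator takes exponential time. A convex variant, which replaces the either/or condition by $n\gtrsim\log(2d/\delta)$, attains the rate within a logarithmic factor.

## 1 Introduction

Inverse Reinforcement Learning seeks a reward that explains an expert's demonstrations. In many applications the dynamics are unknown and no further interaction is possible. GIRL (Pirotta and Restelli, 2016) handles this setting by looking for reward weights under which the expert's policy gradient vanishes. Σ-GIRL (Ramponi et al., 2020) also accounts for the covariance $\Sigma/n$ of the estimated Jacobian. Its main guarantee, Theorem 4.2 of that paper, is

$$\mathbb E\|\hat\omega-\omega^E\|_2\le\sqrt{\frac{16\,dq\,\|\Sigma\|_2}{s^2n}}.\tag{1}$$

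This bound pays for all $dq$ entries of the Jacobian. For Gaussian noise with i.i.d. entries, singular subspace theory points to the smaller rate $\tau\sqrt q$ (Cai and Zhang, 2018). Neither analysis benefits from the simplex constraint.

In this paper, we determine what that constraint is worth. We first prove an oracle inequality, valid for every weight vector, in which $q$ is replaced by $k\log(eq/k)$ at the price of the weight outside the $k$ largest features. The estimator adapts to the best $k$. Together with a lower bound, this gives the minimax rate displayed above, under the assumptions listed there.

For instance, suppose $\|J\|\le\sigma$ and fix the accuracy and the confidence. The number of trajectories sufficient for recovery up to scale, in units of $\sigma^2/s^2$, is then as follows.

| Bound (1) | Rate $\tau\sqrt q$ | This paper |
|---|---|---|
| $dq$ | $\sqrt{dq}$ | $\sqrt{d\log q}$ |

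Section 2 introduces the setting. Section 3 presents the estimator, its analysis and the lower bounds. Section 4 gives the convex variant, and Section 5 reviews related work. All proofs are in Appendix A.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm and $s_j(\cdot)$ for the $j$-th singular value. The simplex is $\Delta_q$, and $\mathbb S_+$ is the set of nonnegative unit vectors in $\mathbb R^q$. We denote by $t_k(x)$ the sum of all but the $k$ largest absolute entries of $x$. The letters $c,C$ are positive universal constants. Throughout, $q\ge2$, $\delta\in(0,1/8]$, and

$$K_k=k\log(eq/k)+\log(1/\delta).$$

**Gradient-based IRL.** The expert follows a known differentiable policy $\pi_\theta$, $\theta\in\mathbb R^d$, with feature expectations $\psi(\theta)\in\mathbb R^q$. If $\theta$ is stationary for the reward with weights $\omega^E$, the Jacobian $J=\nabla_\theta\psi(\theta)$ satisfies $J\omega^E=0$. Each trajectory gives an unbiased estimate $X_i$ of $J$, for example through REINFORCE.

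**Assumption 2.1.** The matrices $X_1,\dots,X_n\in\mathbb R^{d\times q}$ are i.i.d. with mean $J$, and $\operatorname{Var}(z^TX_1v)\le\sigma^2$ for all unit $z,v$, with $\sigma>0$ known. Moreover, $J\omega^E=0$ for some $\omega^E\in\Delta_q$, and $s_{q-1}(J)\ge s>0$.

The choice $\sigma^2=\|\Sigma\|$ is always valid. The rank condition forces $d\ge q-1$, so $q\le2d$. We set

$$\varepsilon=\frac{\sigma}{s\sqrt n},\qquad \tau=\varepsilon+\sqrt d\,\varepsilon^2.$$

**Assumption 2.2.** Either $n\ge C_0(q+\log(1/\delta))$, for a universal constant $C_0$, or $\|J\|\le\sigma$.

The second alternative holds whenever $\sigma^2$ bounds the uncentered moments $\mathbb E(z^TX_1v)^2$. Section 4 does not use this assumption.

**Measuring the error.** Estimates $\hat\omega$ take values in $\Delta_q$. Let $u=\omega^E/\|\omega^E\|$ and $\hat u=\hat\omega/\|\hat\omega\|$, and let $\alpha\in[0,\pi/2]$ be their angle. The argument for (1) goes through $\sqrt{2(1-\cos\alpha)}=\|\hat u-u\|$.

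This quantity does not dominate $\|\hat\omega-\omega^E\|$ on the simplex. For $e_1$ and $\frac12e_1+\frac1{2q}\mathbf 1$, the angle tends to $0$ as $q$ grows, while the distance tends to $1/2$. We therefore bound separately $\|\hat u-u\|$, the error $\|\hat\omega-\omega^E\|_1$, and the *error up to scale*

$$D(\hat\omega,\omega^E)=\min_{a\ge0}\|a\hat\omega-\omega^E\|=\|\omega^E\|\sin\alpha.$$

The last loss identifies positive multiples of a reward, all of which rank policies in the same way. Since $\cos\alpha\ge0$,

$$\|\hat u-u\|/\sqrt2\le\sin\alpha\le\|\hat u-u\|.\tag{2}$$

## 3 Preconditioned Gradient Inverse Reinforcement Learning

We estimate a Gram matrix of $J$ along sparse directions only. Large singular values of $J$ would inflate the noise of such an estimate, so we first shrink them. Heavy tails are handled by trimming. We call the resulting procedure P-GIRL. It splits the data into three parts of size $\lfloor n/3\rfloor$ and uses universal constants $C_1,C_2,C_3$.

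**Preconditioner.** From the first part, compute the pilot estimate $A$ of $J$ given in Lemma A.3. Its accuracy is $\beta=C_2\sigma\sqrt{(d+\log(1/\delta))/n}$. Set

$$\lambda=(s_{q-1}(A)+\beta)^2,\qquad W=\lambda(AA^T+\lambda I)^{-1}.\tag{3}$$

The matrix to be estimated is $G=J^TWJ$. It has the same null space as $J$.

**Trimmed products.** Given vectors $x_1,\dots,x_B$ and $y_1,\dots,y_B$, let $\bar x_S$ denote the average over $S\subseteq\{1,\dots,B\}$, and define

$$\operatorname{TP}\big((x_i),(y_j)\big)=\min_{|S|,|T|\ge3B/4}\ \ \max_{\substack{S'\subseteq S,\ T'\subseteq T\\|S'|,|T'|\ge B/2}}\langle\bar x_{S'},\bar y_{T'}\rangle.$$

**Gram estimates.** Let $B_k=\lceil C_1K_k\rceil$, and call $k\in\{1,\dots,q\}$ *admissible* if $3B_k\le n$. For each admissible $k$, cut the second and third parts into $B_k$ blocks of size $\lfloor n/(3B_k)\rfloor$, with block means $Y_i$ and $Y'_j$ respectively.

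Let $\mathcal N_k$ be a union of $1/4$-nets of the unit spheres of all $k$-dimensional coordinate subspaces, with $|\mathcal N_k|\le(9eq/k)^k$. Take

$$\hat G_k\in\arg\min_{M\in\mathbb R^{q\times q}}\ \max_{x,y\in\mathcal N_k}\Big|x^TMy-\operatorname{TP}\big((W^{1/2}Y_ix),(W^{1/2}Y'_jy)\big)\Big|.$$

**Selection.** Define

$$\rho_k=\sigma\sqrt{6B_k/n},\qquad\gamma_k=C_3\rho_k(\sqrt\lambda+\rho_k),\qquad N_k(v)=2\|v\|+t_k(v)/\sqrt k.$$

Let $\hat u$ minimize $\|v\|_1$ over $v\in\mathbb S_+$, subject to

$$x^T\hat G_kv\le\gamma_kN_k(v)\quad\text{for all admissible $k$ and all $k$-sparse unit $x$.}\tag{4}$$

The output is $\hat\omega=\hat u/\|\hat u\|_1$. Here and below, an estimator returns $e_1$ if its program is infeasible. Besides the data, P-GIRL uses only $\sigma$ and $\delta$.

### 3.1 Theoretical Analysis of P-GIRL

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, with probability at least $1-\delta$, the following hold simultaneously for all $1\le k\le q$:*

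$$\|\hat u-u\|\le C\tau\sqrt{K_k}+\frac{t_k(u)}{\sqrt k},\tag{5}$$

$$D(\hat\omega,\omega^E)\le C\|\omega^E\|\,\tau\sqrt{K_k}+\frac{t_k(\omega^E)}{\sqrt k},\tag{6}$$

$$\|\hat\omega-\omega^E\|_1\le C\|\omega^E\|\,\tau\sqrt{kK_k}+8\,t_k(\omega^E).\tag{7}$$

If the weights are exactly sparse, the rank condition can be restricted to small sets of features. This allows $q$ to be much larger than $d$.

**Corollary 3.1.** *Let $\omega^E$ be $k$-sparse, with $k\le q/2$ known, and let $n\ge4C_0K_k$. In Assumption 2.1, replace $s_{q-1}(J)\ge s$ by $s_{2k-1}(J_I)\ge s$ for every set $I$ of $2k$ columns containing the support of $\omega^E$. Then some estimator satisfies $\|\hat u-u\|\le C\tau\sqrt{K_k}$ with probability at least $1-\delta$.*

### 3.2 Optimality

The lower bounds concern estimators based on $X_1,\dots,X_n$. A *Gaussian instance* satisfies Assumption 2.1, has i.i.d. $\mathcal N(0,\sigma^2)$ entries in $X_i-J$, and has all nonzero singular values of $J$ equal to $s$.

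**Theorem 3.2.** *Let $2\le k\le q\le d+1$ and $n\ge1$. For every estimator and each inequality below, there is a Gaussian instance with $k$-sparse weights on which that inequality holds with probability greater than $\delta$:*

$$\|\hat u-u\|\ge c\min\{1,\tau\sqrt{K_k}\},$$

$$D(\hat\omega,\omega^E)\ge c\min\{k^{-1/2},\tau\sqrt{K_k}\},$$

$$\|\hat\omega-\omega^E\|_1\ge c\min\{1,\tau\sqrt{kK_k}\}.$$

Every point of the simplex has $t_k(\omega^E)\le1$. Optimizing over $k$ in Theorems 3.1 and 3.2 therefore gives a result with no sparsity assumption.

**Theorem 3.3.** *Let $d\ge q-1$, and suppose that $n\ge C_0(q+\log(1/\delta))$ or $s\le\sigma$. Let $R^*$ be the infimum of all $r$ for which some estimator has $\mathbb P(D(\hat\omega,\omega^E)>r)\le\delta$ on every instance satisfying Assumptions 2.1 and 2.2. Then, up to universal constant factors,*

$$R^*\asymp\min\Big\{1,\ \Psi+\tau\sqrt{\log(1/\delta)}\Big\},\qquad\Psi=\min\big\{\tau\sqrt q,\ \sqrt\tau\,\log^{1/4}(e+q\tau)\big\}.$$

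*P-GIRL attains this rate.*

**Bound Discussion.** Fix $\delta$. Bound (1) is informative only if $\sqrt{dq}\,\varepsilon\le1$, in which case $\tau\le2\varepsilon$. In that range, (5) with $k=q$ gives $C\sqrt q\,\varepsilon$, which removes $d$. Likewise, (7) gives $C\|\omega^E\|q\varepsilon$, which never exceeds a constant times (1), although it is measured in the stronger $\ell_1$ norm.

The main gain comes from $k<q$. The rate $\Psi$ improves on $\tau\sqrt q$ as soon as $q\tau$ is large. It tends to zero whenever $\tau\sqrt{\log q}\to0$, even if $\tau\sqrt q\to\infty$. For nearly uniform weights, $D\le\|\omega^E\|$ is small for any estimator, and (5) is the informative statement.

The freedom to rescale is necessary. For the loss $\|\hat\omega-\omega^E\|$ on the whole simplex, the order $\min\{1,\tau\sqrt q\}$ cannot be beaten (Remark A.1). When $q\tau$ is large, that worst-case error is thus due to the normalizing constant of the reward.

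## 4 A Convex Variant

Let $L=\log(2d/\delta)$, $B=\lceil C_4L\rceil$ for a universal $C_4$, and $\rho=\sigma\sqrt{6B/n}$. Cut each of the three parts into $B$ blocks of size $\lfloor n/(3B)\rfloor$, with means $A_i$, $Y_i$, $Y_i'$.

1. Let $A$ minimize $\sum_i\|A-A_i\|_*$, where $\|\cdot\|_*$ is the nuclear norm. Define $\lambda$ and $W$ by (3) with $\beta=84\rho\sqrt d$.
2. Let $\hat G$ be the entrywise median of the matrices $Y_i^TWY_i'$, and set $\gamma=6\rho\sqrt\lambda$.
3. Maximize $\operatorname{tr}Z$ over $Z\succeq0$ with nonnegative entries, subject to $\mathbf 1^TZ\mathbf 1=1$ and $\langle\hat G,Z\rangle\le\gamma$. Set $z_j=\sqrt{Z_{jj}/\operatorname{tr}Z}$.
4. Let $\hat\omega$ maximize $z^Tv$ over $v\in\Delta_q$, subject to $\|\hat Gv\|_\infty\le\gamma$.

**Theorem 4.1.** *Let Assumption 2.1 hold, let $n\ge3B$, and set $\tilde\tau=\varepsilon\sqrt L+\sqrt d\,\varepsilon^2L$. With probability at least $1-\delta$, for all $1\le k\le q$,*

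$$D(\hat\omega,\omega^E)\le\min\Big\{C\sqrt{\tilde\tau},\ C\tilde\tau\sqrt k+\frac{t_k(\omega^E)}{\sqrt k}\Big\},\qquad\|\hat\omega-\omega^E\|_1\le Ck\tilde\tau+8\,t_k(\omega^E).$$

Since $\tilde\tau\le L\tau$, this gives $D\le CL\Psi$, however large $\|J\|$ is.

## 5 Related Works

**IRL.** The closest result is Theorem 4.2 of Ramponi et al. (2020), whose rank condition and parameter $s$ we keep. Schlaginhaufen and Kamgarpour (2026) prove fast rates and a local minimax lower bound for a different IRL model, with the error measured in a Hessian norm.

**Singular subspaces.** The noise level $\tau$ appears in Cai and Zhang (2018). Cai, Li and Ma (2021) study structured *leading* singular subspaces, and obtain $\tau\sqrt{k\log(eq/k)}$ for sparse ones of bounded rank. They assume i.i.d. Gaussian noise and a bounded condition number. In our problem the structure is on the null vector of a matrix of rank $q-1$. Our lower bound follows the mixture approach of these papers, with a Haar prior that also covers $d=q-1$.

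**Errors in variables.** Fourth-root rates on $\ell_1$ balls are classical for known designs (Donoho and Johnstone, 1994; Raskutti et al., 2011). Constraint (4) and Step 4 adapt the matrix uncertainty selector of Rosenbaum and Tsybakov (2010). Belloni et al. (2017) obtain nearly minimax sparse rates under sub-Gaussian noise, with constants that depend on the column norms. Hirshberg (2021) treats convex constraints, including $\ell_1$ balls, under essentially Gaussian noise. His bound contains the approximate rank of the signal, which here can be $q-1$. Schur et al. (2026) combine cross moments with an $\ell_1$ penalty for sparse effects under fourth moments.

**Techniques.** Several ingredients have earlier sources.

- Products of independent halves go back to split-sample instrumental variables (Angrist and Krueger, 1995).
- Shrinking singular values before $\ell_1$ estimation appears in Jia and Rohe (2015) and Ćevid et al. (2020).
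- Lemma A.1 follows arguments of Lugosi and Mendelson (2019), Diakonikolas et al. (2020), and Depersin and Lecué (2022).
- Lemma A.8 uses a geometric median (Minsker, 2015) to obtain a rate of the kind proved by Minsker (2018).
- Step 3 combines the promotion of a large $\ell_2$ norm on the simplex (Li et al., 2016) with the lifting used in sparse PCA (d'Aspremont et al., 2007).

## 6 Conclusions

Under Assumptions 2.1 and 2.2, we determined the minimax error of gradient-based reward recovery up to scale, jointly in $n,d,q,\sigma,s,\delta$. The guarantees are for new estimators, and we make no such claim for Σ-GIRL itself. The lower bounds do not cover methods that use more of a trajectory than its Jacobian estimate. We leave open whether Assumption 2.2 can be relaxed to $n\gtrsim\log(2d/\delta)$, or polynomial time achieved, without a logarithmic loss.

## A Proofs and Derivations

We write $\omega=\omega^E$ and $P=I-uu^T$. The estimators do not use $s$, and their bounds decrease in $s$. For Theorems 3.1 and 4.1 we may therefore assume $s=s_{q-1}(J)$.

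### A.1 Proofs of Section 3.1

**Lemma A.1.** *Let $z_1,\dots,z_B\in\mathbb R^p$ be independent and centered, with covariances at most $\rho^2I$. With probability at least $1-e^{-cB}$, there is a set $S$ with $|S|\ge7B/8$ and $\|\sum_{i\in S}z_iz_i^T\|\le C\rho^2(B+p)$.*

*Proof.* We may assume $\rho>0$. Put $r=192\rho\sqrt{1+p/B}$ and

$$V=\sup_{\|v\|=1}\frac1B\sum_i\min\{1,|\langle z_i,v\rangle|/r\}.$$

Each summand has mean at most $\rho/r$. Symmetrization and contraction give

$$\mathbb EV\le\frac\rho r+\frac{2\rho\sqrt{p/B}}r\le\frac1{64}.$$

By the bounded differences inequality, $V\le1/32$ with probability at least $1-e^{-B/2048}$. On this event, for every $v\ne0$, at most $B/32$ indices satisfy $|\langle z_i,v\rangle|\ge r\|v\|$.

Fix such a sample. Let $M\succeq0$ have trace one, and let $g\sim\mathcal N(0,M)$. If $z_i^TMz_i\ge40r^2$, then $|\langle z_i,g\rangle|\ge\sqrt{10}\,r$ with probability at least $0.6$. Also $\|g\|\le\sqrt{10}$ with probability at least $0.9$. So $|\langle z_i,g\rangle|\ge r\|g\|$ with probability at least $1/2$. Averaging over $g$ shows that there are at most $B/16$ such indices.

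Let $\mathcal W=\{w\in[0,1]^B:\sum_iw_i\ge15B/16\}$. By the minimax theorem,

$$\min_{w\in\mathcal W}\Big\|\sum_iw_iz_iz_i^T\Big\|=\max_M\min_{w\in\mathcal W}\sum_iw_iz_i^TMz_i\le40r^2B.$$

For a minimizing $w$, take $S=\{i:w_i\ge1/2\}$. Then $|S^c|\le B/8$ and $\|\sum_{i\in S}z_iz_i^T\|\le80r^2B$. ∎

**Lemma A.2.** *Let $x_1,\dots,x_B,y_1,\dots,y_B\in\mathbb R^d$ be independent, with $\mathbb Ex_i=a$, $\mathbb Ey_j=b$, and covariances at most $\rho^2I$. With probability at least $1-4e^{-cB}$,*

$$\big|\operatorname{TP}((x_i),(y_j))-\langle a,b\rangle\big|\le C\rho\big(\|a\|+\|b\|+\rho\sqrt{1+d/B}\big).\tag{8}$$

*Proof.* Write $x_i=a+\xi_i$ and $y_j=b+\zeta_j$. Apply Lemma A.1 to the vectors $\xi_i$ and to the scalars $\langle\xi_i,b\rangle$, and intersect the two sets. We obtain $S^*$, of size at least $3B/4$, such that the matrix $\Xi$ with columns $(\xi_i)_{i\in S^*}$ satisfies

$$\|\Xi\|^2\le C\rho^2(B+d),\qquad\|\Xi^Tb\|^2\le C\rho^2B\|b\|^2.$$

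Condition on the $x_i$. The vectors $\Xi^T\zeta_j$ are independent and centered. They have dimension at most $B$ and covariance at most $\rho^2\|\Xi\|^2I$. Apply Lemma A.1 to them and to the scalars $\langle a,\zeta_j\rangle$. We obtain $T^*$, of size at least $3B/4$, such that the matrix $Z$ with columns $(\zeta_j)_{j\in T^*}$ satisfies

$$\|\Xi^TZ\|^2\le C\rho^4B(B+d),\qquad\|Z^Ta\|^2\le C\rho^2B\|a\|^2.$$

Averaging over at least $B/2$ columns is multiplication by a vector of norm at most $\sqrt{2/B}$. Let $\eta$ be the right side of (8). Expanding the product, we get

$$|\langle\bar x_{S'},\bar y_{T'}\rangle-\langle a,b\rangle|\le\eta$$

for all $S'\subseteq S^*$ and $T'\subseteq T^*$ of size at least $B/2$.

Choosing $(S,T)=(S^*,T^*)$ gives $\operatorname{TP}\le\langle a,b\rangle+\eta$. For any $(S,T)$ in the minimum, the pair $(S\cap S^*,T\cap T^*)$ is allowed in the maximum. This gives $\operatorname{TP}\ge\langle a,b\rangle-\eta$. ∎

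**Lemma A.3.** *Let Assumptions 2.1 and 2.2 hold, with $C_0$ and then $C_2\ge1$ large enough. There is an estimate $A$, computed from the first part, such that $\|A-J\|\le\beta$ with probability at least $1-\delta/2$.*

*Proof.* If $n<C_0(q+\log(1/\delta))$, take $A=0$. Then $\|J\|\le\sigma\le\beta$, because $q\le2d$.

Otherwise we use the theorem of Lugosi and Mendelson (2019). From $m\ge C\log(2/\eta)$ i.i.d. vectors in $\mathbb R^d$ with covariance at most $\sigma^2I$, their estimator recovers the mean within $C\sigma\sqrt{(d+\log(2/\eta))/m}$ with probability at least $1-\eta$.

Take a $1/2$-net of the unit sphere of $\mathbb R^q$ with at most $5^q$ points. For each point $v$, apply this estimator to the vectors $X_iv$ with $\eta=5^{-q}\delta/2$, obtaining $m_v$. Let $A$ minimize $\max_v\|Av-m_v\|$. Since $J$ is a candidate,

$$\|A-J\|\le2\max_v\|(A-J)v\|\le4\max_v\|Jv-m_v\|.$$

A union bound concludes the proof. ∎

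**Lemma A.4.** *Let $\beta>0$ and $\|A-J\|\le\beta$, and define $\lambda,W$ by (3). Then $0\prec W\preceq I$ and*

$$\max\{s,\beta\}\le\sqrt\lambda\le s+2\beta,\qquad\frac{s^2}6P\preceq G\preceq3\lambda P.$$

*Proof.* The bounds on $W$ are immediate, and those on $\lambda$ follow from Weyl's inequality. Next,

$$AA^T+\lambda I\preceq2JJ^T+(2\beta^2+\lambda)I\preceq3(JJ^T+\lambda I),$$

and the same holds with $A$ and $J$ exchanged. Hence $G_0/3\preceq G\preceq3G_0$, where $G_0=\lambda J^T(JJ^T+\lambda I)^{-1}J$. This matrix annihilates $u$. Its eigenvalues on $u^\perp$ are $\lambda s_i(J)^2/(s_i(J)^2+\lambda)$, which lie in $[s^2/2,\lambda]$. ∎

We also use two standard facts from sparse recovery. First, every $x\in\mathbb R^q$ can be written as

$$x=\sum_{j\ge0}x^{(j)},\qquad x^{(j)}\text{ $k$-sparse},\qquad\sum_j\|x^{(j)}\|\le N_k(x).\tag{9}$$

To see this, group the entries $k$ at a time in decreasing magnitude. Bound each of the first two groups by $\|x\|$, and use $\|x^{(j)}\|\le\|x^{(j-1)}\|_1/\sqrt k$ for $j\ge2$.

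Second, let $\|y\|_1\le\|x\|_1$ and $h=y-x$. If $I$ indexes the $k$ largest absolute entries of $x$, then $\|y_{I^c}\|_1\le t_k(x)+\|h_I\|_1$. Therefore

$$t_k(y)\le t_k(x)+\sqrt k\|h\|,\quad t_k(h)\le2t_k(x)+\sqrt k\|h\|,\quad\|h\|_1\le2t_k(x)+2\sqrt k\|h\|.\tag{10}$$

**Proof of Theorem 3.1.** The constants are chosen in the order $C_1,C_0,C_2,C_3$.

*Accuracy of the Gram estimates.* Condition on a first part for which $\|A-J\|\le\beta$. Fix an admissible $k$ and $x,y\in\mathcal N_k$. Each block has at least $n/(6B_k)$ points, so $W^{1/2}Y_ix$ and $W^{1/2}Y'_jy$ have covariances at most $\rho_k^2I$. Their means have inner product $x^TGy$ and, by Lemma A.4, norms at most $\sqrt{3\lambda}$. Moreover,

$$\rho_k\sqrt{d/B_k}=\sigma\sqrt{6d/n}\le\sqrt{6\lambda}.$$

By Lemma A.2, for $C_3$ large, the trimmed product is within $\gamma_k/4$ of $x^TGy$, except with probability $4e^{-cB_k}$. For $C_1$ large,

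$$4(9eq/k)^{2k}e^{-cB_k}\le\delta\,2^{-k-1}.$$

Hence, with probability at least $1-\delta$, the pilot and all the trimmed products are accurate. We work on this event.

Since $G$ is a candidate in the definition of $\hat G_k$, we have $|x^T(\hat G_k-G)y|\le\gamma_k/2$ for $x,y\in\mathcal N_k$. Passing from $1/4$-nets to all $k$-sparse unit vectors costs a factor of $2$. By (9),

$$|x^T(\hat G_k-G)y|\le\gamma_kN_k(x)N_k(y)\qquad\text{for all }x,y\in\mathbb R^q,\tag{11}$$

and the factor $N_k(x)$ can be omitted when $x$ is a $k$-sparse unit vector. As $Gu=0$, the vector $u$ satisfies (4). Consequently $\|\hat u\|_1\le\|u\|_1$.

*Admissible $k$.* Put $h=\hat u-u$ and $t=t_k(u)/\sqrt k$. If $\|h\|\le t$, then (5) holds. Otherwise $t<\|h\|\le\sqrt2$, and (10) gives

$$N_k(h)\le5\|h\|,\qquad N_k(\hat u)\le2+2\sqrt2\le5.$$

It follows that

$$\frac{s^2}{12}\|h\|^2\le h^TGh=h^T\hat G_k\hat u+h^T(G-\hat G_k)\hat u\le2\gamma_kN_k(h)N_k(\hat u)\le50\gamma_k\|h\|.$$

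The first inequality uses Lemma A.4, $\|Ph\|=\sin\alpha$ and (2). The equality uses $Gu=0$. The next inequality applies (4) to the pieces of $h$ in (9), and (11) to the remainder.

We have $\rho_k/s\le C\varepsilon\sqrt{K_k}$ and $\sqrt\lambda/s\le1+C\varepsilon(\sqrt d+\sqrt{K_k})$. Thus

$$\|h\|\le\frac{600\gamma_k}{s^2}\le C\varepsilon\sqrt{K_k}\,\big(1+\varepsilon\sqrt d+\varepsilon\sqrt{K_k}\big).$$

This proves (5) if $\varepsilon\sqrt{K_k}\le1$. If $\varepsilon\sqrt{K_k}>1$, then (5) follows from $\|h\|\le\sqrt2$.

*Inadmissible $k$.* Since $K_k\le q+\log(1/\delta)$, for $C_0$ large this case is excluded by the first alternative of Assumption 2.2. Hence $s\le\|J\|\le\sigma$. Then $\tau\sqrt{K_k}\ge\sqrt{K_k/n}\ge c$, and (5) again follows from $\|h\|\le\sqrt2$.

*The other losses.* Multiplying (5) by $\|\omega\|$ and using (2) gives (6). The triangle inequality gives

$$\|\hat\omega-\omega\|_1\le\frac{2\|h\|_1}{\|u\|_1}=2\|\omega\|\,\|h\|_1.$$

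Combining this with (10) and (5) gives (7). ∎

**Proof of Corollary 3.1.** For each set $I$ of $2k$ columns, run P-GIRL on those columns with failure probability $\delta'=\delta/\binom q{2k}$. Extend the resulting unit vector by zeros, and call it $\hat u_I$.

Since $2k+\log(1/\delta')\le4K_k$, Theorem 3.1 applies whenever $I$ contains the support of $u$. Use (5) at level $2k$ and a union bound. With probability at least $1-\delta$, all such $I$ satisfy $\|\hat u_I-u\|\le r:=C\tau\sqrt{K_k}$.

Choose a set $I_0$ of size $k$ and a vector $\hat u\in\mathbb S_+$ supported on it that minimize $\max_{I\supseteq I_0}\|\hat u-\hat u_I\|$. The minimum is at most $r$, because $u$ is a candidate. Taking $I$ to contain both $I_0$ and the support of $u$ gives $\|\hat u-u\|\le2r$. ∎

### A.2 Proofs of Section 3.2

**Lemma A.5.** *Let $O$ have density proportional to $e^{\langle H,O\rangle}$ with respect to Haar measure on the $d\times d$ orthogonal group. Then $\|\mathbb EO\|\le4\|H\|/d$.*

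*Proof.* For $d=1$, $\mathbb EO=\tanh H$. For $d\ge2$ we integrate by parts. Let $L_{ij}=e_ie_j^T-e_je_i^T$. Haar measure is invariant under $O\mapsto Oe^{tL_{ij}}$, so differentiating at $t=0$ gives

$$\mathbb E[OL_{ij}]+\mathbb E[O\langle O^TH,L_{ij}\rangle]=0.$$

Multiply on the right by $L_{ij}$ and sum over $i<j$. We have $\sum L_{ij}^2=-(d-1)I$ and $\sum\langle M,L_{ij}\rangle L_{ij}=M-M^T$ for every $M$. Hence

$$(d-1)\,\mathbb EO=H-\mathbb E[OH^TO].$$

The right side has norm at most $2\|H\|$. ∎

Put $p=q-1\le d$. For $v\in\mathbb S_+$, let the columns of $V_v\in\mathbb R^{q\times p}$ be an orthonormal basis of $v^\perp$. Let $U$ consist of the first $p$ columns of a Haar orthogonal $d\times d$ matrix. Denote by $\mathbb Q_v$ the law of the sample when $U$ is drawn once and the data come from the Gaussian instance $J=sUV_v^T$. By invariance of $U$, this law does not depend on the chosen basis.

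**Lemma A.6.** *For $u,v\in\mathbb S_+$, we have $\operatorname{KL}(\mathbb Q_u\|\mathbb Q_v)\le C\|u-v\|^2/\tau^2$.*

*Proof.* The sample mean is sufficient. After multiplication by $\sqrt n/\sigma$, under $\mathbb Q_u$ it equals $Y=RV_u^T+N$. Here $R=aU$, $a=1/\varepsilon$, and $N$ is standard Gaussian. Let $F(M)=\log\mathbb Ee^{\langle R,M\rangle}$. The density of $Y$ relative to the standard Gaussian law is $\exp(F(YV_u)-pa^2/2)$.

The gradient $\nabla F(M)$ is the mean of $R$ under the law tilted by $e^{\langle R,M\rangle}$. Lemma A.5, applied to $aM$ padded with zero columns, gives

$$\|\nabla F(M)\|\le\min\{a,\ 4a^2\|M\|/d\}.\tag{12}$$

Write $v=\cos\alpha\,u+\sin\alpha\,w$, with $w\perp u$ a unit vector. Complete $u,w$ to an orthonormal basis by $w_2,\dots,w_p$. Define

$$u_t=\cos t\,u+\sin t\,w,\qquad V_t=(\cos t\,w-\sin t\,u,\ w_2,\dots,w_p),\qquad M_t=YV_t,$$

and take $V_u=V_0$, $V_v=V_\alpha$. The divergence equals $\mathbb EF(M_0)-\mathbb EF(M_\alpha)$, with expectations under $\mathbb Q_u$.

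Only the first column of $M_t$ depends on $t$, and its derivative is $-\sin t\,Re_1-Nu_t$. The vector $Nu_t$ is centered and independent of $(R,NV_t)$, hence of $M_t$. Also $\mathbb E[R\mid Y]=\nabla F(M_0)$. Therefore

$$-\frac{d}{dt}\mathbb EF(M_t)=\sin t\ \mathbb E\langle\nabla F(M_t)e_1,Re_1\rangle=\sin t\ \mathbb E\langle\nabla F(M_t)e_1,\nabla F(M_0)e_1\rangle.$$

Integration and the Cauchy–Schwarz inequality yield

$$\operatorname{KL}(\mathbb Q_u\|\mathbb Q_v)\le(1-\cos\alpha)\sup_t\mathbb E\|\nabla F(M_t)\|^2.$$

The matrix $NV_t$ is standard Gaussian of size $d\times p$, so $\mathbb E\|M_t\|^2\le C(a^2+d)$. Use the first bound in (12) if $a^2\ge d$, and the second otherwise. The supremum is then at most $C\min\{a^2,a^4/d\}\le C/\tau^2$. Finally, $1-\cos\alpha=\|u-v\|^2/2$. ∎

**Proof of Theorem 3.2.** Let $j=\lceil k/8\rceil\le k-1$ and $\Lambda=k\log(eq/k)$. Let $0<r\le c_1\min\{1,\tau\sqrt{K_k}\}$, where $c_1\le1$ is a small constant. For $I\subseteq\{2,\dots,q\}$ of size $j$, define the $k$-sparse unit vector

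$$u_I=\sqrt{1-r^2}\,e_1+\frac r{\sqrt j}\mathbf 1_I.$$

We construct a family whose pairwise distances lie in $[r/\sqrt2,\sqrt2\,r]$. By Lemma A.6, its pairwise divergences are at most $Cc_1^2K_k$. Fix a large constant $C'$.

*Case $\Lambda\le C'\log(1/\delta)$.* Take $\{e_1,u_I\}$ for one set $I$. For $c_1$ small, the divergence is at most $\frac14\log(1/\delta)$. By the Bretagnolle–Huber inequality, every test errs under one of the two hypotheses with probability at least $\delta^{1/4}/4>\delta$.

*Case $\Lambda>C'\log(1/\delta)$.* Here $q\ge\Lambda\ge10$, so $j\le(q-1)/4$. Lemma 4.10 of Massart (2007) states that, for $j\le m/4$, an $m$-element set has a family of $j$-subsets with pairwise symmetric differences larger than $j/2$ and log-cardinality at least $0.233\,j\log(m/j)$.

Take the corresponding vectors $u_I$, with $m=q-1$. Since $(q-1)/j\ge\max\{4,q/k\}$, the log-cardinality is at least $c\Lambda$. Also $K_k\le2\Lambda$. For $C'$ large and $c_1$ small, Fano's inequality gives error probability at least $1/2>\delta$.

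In both cases, decode an estimate to the nearest member of the family. Decoding is correct whenever $\|\hat u-u\|<r/4$. So for some member, and some realization of $U$, we have $\|\hat u-u\|\ge r/4$ with probability greater than $\delta$. The largest permitted $r$ gives the first claim.

For the other two claims, take $r=c_1\min\{k^{-1/2},\tau\sqrt{K_k}\}$. Every member then has $\ell_1$ norm at most $2$, so the corresponding weights have $\|\omega\|\ge1/2$. By (2), $D\ge\|\hat u-u\|/(2\sqrt2)$, which gives the second claim.

All the $u_I$ have the same $\ell_1$ norm. After normalization to the simplex, the members are therefore separated by at least $r\sqrt j/4$ in $\ell_1$. Decoding in that norm gives the third claim. ∎

**Remark A.1.** Use the pair $\{e_1,u_I\}$ with $I=\{2,\dots,q\}$, $j=q-1$ and $r=c\min\{\tau,q^{-1/2}\}$. By Lemma A.6, its divergence is bounded by a constant. After normalization to the simplex, the first coordinates differ by at least $r\sqrt{q-1}/2$. Hence every estimator has $\|\hat\omega-\omega\|\ge c\min\{1,\tau\sqrt q\}$ with constant probability on some Gaussian instance.

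**Lemma A.7.** *Let $a_k=\tau\sqrt{k\log(eq/k)}$. Then*

$$\max_{2\le k\le q}\min\{a_k,k^{-1/2}\}\ge\min\{1,\Psi\}/\sqrt2.$$

*If $\Psi<1$, then also $\min_{1\le k\le q}\big(a_k+k^{-1/2}\mathbb 1\{k<q\}\big)\le4\Psi$.*

*Proof.* Put $\ell=\log(e+q\tau)$ and $x=1/(\tau\sqrt\ell)$. Then $\Psi=\min\{\tau\sqrt q,x^{-1/2}\}$ and $x^{-1/2}=\tau\sqrt{\ell x}$. The second claim holds with $k=q$ whenever $\Psi=\tau\sqrt q$.

If $x\ge q$, then $\Psi=\tau\sqrt q\le x^{-1/2}\le q^{-1/2}$, and $k=q$ proves both claims.

If $1<x<q$, take $k=\lceil x\rceil\le2x$. Then

$$\max\{e,q\tau\}\le eq/k\le eq\tau\sqrt\ell,$$

so $\ell/2\le\log(eq/k)\le3\ell$. Hence $(2x)^{-1/2}\le a_k\le\sqrt6\,x^{-1/2}$ and $(2x)^{-1/2}\le k^{-1/2}\le x^{-1/2}$. Both claims follow.

If $x\le1$, then $\Psi<1$ forces $\Psi=\tau\sqrt q$, so the second claim holds. For the first, $a_2\ge\tau\sqrt{\log(eq)}\ge1$. The last inequality is clear if $\tau\ge1$. Otherwise it follows from $\ell\le\log(eq)$ and $x\le1$. ∎

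**Proof of Theorem 3.3.** We have $D\le\|\omega\|\le1$ and $t_k(\omega)\le\mathbb 1\{k<q\}$. The upper bound follows from (6) and the second claim of Lemma A.7.

Gaussian instances have $\|J\|=s$, so they satisfy Assumption 2.2 under the hypotheses of the theorem. Theorem 3.2 and the first claim of Lemma A.7 give $R^*\ge c\min\{1,\Psi\}$. Theorem 3.2 with $k=2$ gives $R^*\ge c\min\{1,\tau\sqrt{\log(1/\delta)}\}$. Averaging these two bounds completes the proof. ∎

### A.3 Proofs of Section 4

**Lemma A.8.** *For $C_4$ large enough, the matrix $A$ of Step 1 satisfies $\|A-J\|\le84\rho\sqrt d$ with probability at least $1-\delta/2$.*

*Proof.* Write $\tilde M=\begin{pmatrix}0&M\\M^T&0\end{pmatrix}$ and $\xi_i=A_i-J$. Assumption 2.1 gives $\mathbb E\tilde\xi_i^2\preceq\max\{d,q\}\rho^2I\preceq2d\rho^2I$.

Let $T^2=864d\rho^2$, and let $\Pi_i$ project onto the eigenvectors of $\tilde\xi_i$ whose eigenvalues exceed $T$ in absolute value. Then $\mathbb E\Pi_i\preceq I/432$.

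We use the matrix Chernoff bound (Tropp, 2012). For independent $m\times m$ matrices $0\preceq\Pi_i\preceq I$ with $\sum_i\mathbb E\Pi_i\preceq\mu I$, it gives $\mathbb P(\|\sum_i\Pi_i\|\ge6\mu)\le m2^{-6\mu}$. Here $m=d+q\le3d$. So, with probability at least $1-\delta/2$,

$$\frac1B\sum_i\Pi_i\preceq\frac1{72}I.\tag{13}$$

Let $t=\|A-J\|$, and assume $t>0$. Let $w$ be a unit eigenvector of $\tilde A-\tilde J$ with eigenvalue $t$. Put $H_i=\tilde A-\tilde A_i$, and let $Q_i$ project onto its eigenvectors with nonpositive eigenvalues. The vector $w_i=(I-\Pi_i)w$ satisfies

$$(H_i-tI)w_i=-(\tilde A-\tilde J-tI)\Pi_iw-\tilde\xi_i(I-\Pi_i)w.$$

Hence $t\|Q_iw_i\|\le\|(H_i-tI)w_i\|\le2t\|\Pi_iw\|+T$, and so

$$\|Q_iw\|\le3\|\Pi_iw\|+T/t.$$

By optimality of $A$, there are subgradients $S_i$ of the nuclear norm at $A-A_i$ with $\sum_iS_i=0$. Each $\tilde S_i$ is a symmetric contraction that fixes the eigenvectors of $H_i$ with positive eigenvalues. Therefore

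$$w^T\tilde S_iw\ge1-2\|Q_iw\|^2\ge1-36\|\Pi_iw\|^2-4T^2/t^2.$$

Averaging over $i$ and using (13) gives $0\ge1/2-4T^2/t^2$. Thus $t\le\sqrt8\,T\le84\rho\sqrt d$. ∎

**Proof of Theorem 4.1.** Condition on a first part for which the conclusion of Lemma A.8 holds, so that Lemma A.4 applies. The matrices $Y_i^TWY_i'$ are independent with mean $G$. Each entry has variance at most $6\lambda\rho^2+d\rho^4\le7\lambda\rho^2$, so it deviates by more than $\gamma$ with probability less than $1/4$.

By Hoeffding's inequality and a union bound, all entries of $\hat G-G$ are at most $\gamma$ in absolute value, except with probability $q^2e^{-B/8}\le\delta/2$. On this event, $\omega\omega^T$ is feasible in Step 3 and $\omega$ is feasible in Step 4.

Put $\kappa=12\gamma/s^2$. Since $\sqrt\lambda\le s+168\rho\sqrt d$, we have $\kappa\le C\tilde\tau$. We claim that, for some $a\in[0,1]$, the vector $h=a\hat\omega-\omega$ satisfies

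$$\|h\|^2\le2\kappa\|h\|_1.\tag{14}$$

If $\|\omega\|^2\le2\kappa$, take $a=0$. Suppose instead that $\|\omega\|^2>2\kappa$.

The solution of Step 3 has $\operatorname{tr}Z\ge\|\omega\|^2$ and $\langle G,Z\rangle\le2\gamma$. By Lemma A.4, $\operatorname{tr}(PZ)\le\kappa$. Using $u\ge0$ and $Z_{ij}\le\sqrt{Z_{ii}Z_{jj}}$, we obtain

$$\langle z,u\rangle^2\ge\frac{u^TZu}{\operatorname{tr}Z}\ge1-\frac\kappa{\|\omega\|^2}\ge\frac12.$$

Step 4 gives $z^T\hat\omega\ge z^T\omega>0$. Take $a=z^T\omega/z^T\hat\omega$, so that $h\perp z$. Since $z$ is a unit vector,

$$\langle h,u\rangle^2=\langle h,u-\langle u,z\rangle z\rangle^2\le\|h\|^2/2.$$

Moreover $\|G\hat\omega\|_\infty\le2\gamma$. Hence

$$\frac{s^2}{12}\|h\|^2\le\frac{s^2}6\|Ph\|^2\le h^TGh=a\,h^TG\hat\omega\le2\gamma\|h\|_1,$$

which proves (14).

Now $D\le\|h\|$ and $\|h\|_1\le2$, so $D\le2\sqrt\kappa$. As $\|a\hat\omega\|_1\le\|\omega\|_1$, (10) applies. Either $\|h\|\le t_k(\omega)/\sqrt k$, or $\|h\|_1\le4\sqrt k\|h\|$ and (14) gives $\|h\|\le8\kappa\sqrt k$. This proves the bound on $D$.

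Finally, $1-a=-\mathbf 1^Th\le\|h\|_1$. Therefore

$$\|\hat\omega-\omega\|_1\le2\|h\|_1\le4\sqrt k\|h\|+4t_k(\omega)\le32\kappa k+8t_k(\omega).\qquad∎$$

## B Computational Cost

P-GIRL enumerates nets and subsets of blocks and solves a nonconvex selection problem. Its purpose is to establish the statistical limit.

The convex variant forms the block means in $O(ndq)$ operations and, given $A$, forms $W$ and $\hat G$ in $O(Bd^3)$ operations. It also solves a nuclear-norm minimization with $B$ terms, a semidefinite program in a $q\times q$ matrix, and a linear program in $q$ variables. All three have size polynomial in $d$ and $\log(1/\delta)$. Theorem 4.1 is stated for their exact solutions.
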